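# The Value of a Pure-Noise Observation in Stackelberg Stochastic Differential Games with Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a Stackelberg game in which the follower's only observation is uncontrolled and independent of the state noise. In the unconstrained linear-quadratic game of Zheng and Shi, the equilibrium makes no use of such an observation. We determine how far this extends when the follower has a strongly convex effort cost on a closed convex domain, the dynamics being linear and all other costs quadratic. If the leader's state weights are at most a multiple of the follower's, using the observation divides the leader's optimal cost by at most $1+\theta\Lambda$. Here $\Lambda$ is explicit, and the index $\theta\in[0,1]$ depends only on the effort cost and its domain. For every time-independent effort cost and every domain, this factor is sharp among games with that cost plus a linear term. The index is zero exactly for quadratic costs on affine domains, and it is one on every non-affine domain. We also study a scalar linear-quadratic game with constant coefficients and an interval constraint. There the leader's gain is an unbounded factor as the parameters vary, and an open-loop equilibrium exists if and only if the observation has no value.

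**Keywords:** Stackelberg stochastic differential game, noisy observation, public randomization, sharp lower bound, control constraint, nonexistence of equilibrium

## 1 Introduction

In a Stackelberg game [13, 1], the leader commits to a control and the follower optimizes against it. The commitment may depend on any signal that the leader sees. A signal can therefore matter even when it says nothing about the state noise: if the follower sees it too, it tells him gradually what the leader is going to do.

For stochastic differential equations, Yong [15] studied the open-loop *linear-quadratic* (LQ for short) game by Riccati equations. Bensoussan et al. [2] gave maximum principles under several information structures. Zhang and Zhang [16] treated convex control constraints, and Gou et al. [5] treated affine constraints. Hernández et al. [6] reduced closed-loop games to stochastic target problems.

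Shi et al. [12] considered a follower who knows less than the leader. Zheng and Shi [17] let the follower see an observation process $Y$, while the leader sees both $Y$ and the state noise $W$. Later partially observed models include [18, 8]. The leader's verification theorem and the LQ solution in [17] assume that the drift of $Y$ is a deterministic function of time, so that $Y$ is pure noise. The follower's adjoint equation [17, (3.6)] has no martingale term in $Y$, and the LQ equilibrium does not depend on $Y$. Since the general model of [17] allows convex domains and non-quadratic costs, one may ask how much the leader loses by ignoring $Y$ outside the unconstrained LQ case.

That extrinsic noise can matter is known from Cass and Shell [3] and from the theory of random taxation (Stiglitz [14]). The closest work is Letchford et al. [7], on the value of correlation to a leader in finite stochastic games. We know of no earlier sharp bound on this value for differential games. Our method is modelled on the price of anarchy in routing (Roughgarden [11], Correa et al. [4]), where an index of the cost function bounds a ratio and a matching example is built from the index.

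We consider linear dynamics, quadratic state costs, a quadratic control cost for the leader, and a strongly convex effort cost for the follower. Let $V$ be the leader's optimal cost, and let $V^0$ be her optimal cost when she ignores $Y$. Our contributions are as follows.

(1) We attach an index $\theta\in[0,1]$ to the follower's effort cost and domain. It vanishes exactly for quadratic costs on affine domains, and equals one on every non-affine domain. For unconstrained costs with condition number $\kappa$, its largest value is $(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$ (Theorem 3.1).

(2) Suppose that the leader's state weights lie between $\alpha$ and $\beta$ times the follower's, and that her control acts on the state with gain at most $\gamma$. Then (Theorem 3.2)
$$
V\ge \frac{V^0}{1+\theta\Lambda},\qquad \Lambda=\frac{\beta\gamma^2}{2\big(1+\sqrt{1+\alpha\gamma^2}\big)}.
$$

(3) This bound is sharp for all $\alpha,\beta,\gamma$ and for each individual time-independent effort cost and domain, provided that a linear term may be added to the cost and the dimensions of the state and of the leader's control are free (Theorem 3.3).

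(4) In a scalar, constant-coefficient instance of the LQ model of [17], with the follower's control restricted to $[-1,1]$, the ratio $V^0/V$ is unbounded as the parameters vary (Theorem 4.1). This game has an equilibrium if and only if $V=V^0$ (Theorem 4.2). An interval constraint is thus enough to destroy existence.

Section 2 sets up the game. Section 3 proves the lower bound and its sharpness. Section 4 treats the scalar game, and Section 5 lists what remains open.

## 2 Problem formulation

Let $W$ and $\bar W$ be independent one-dimensional Brownian motions on the canonical product space $(\Omega,\mathcal F,\mathbb P)$, with horizon $T>0$. The observation is
$$
Y(t)=\int_0^t h(s)\,ds+\bar W(t),
$$
where $h$ is bounded and deterministic. Our $\mathbb P$ is the measure $\bar{\mathbb P}$ of [17]. Let $\mathcal F^W_t$, $\mathcal F^Y_t=\mathcal F^{\bar W}_t$ and $\mathcal F_t$ be the augmented filtrations of $W$, $Y$ and $(W,Y)$. We write $L^2_{\mathcal F}$ and $L^2_{\mathcal F^Y}$ for the spaces of square-integrable progressively measurable processes.

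The state in $\mathbb R^n$ satisfies
$$
dx=(Ax+B_1u_1+B_2u_2)\,dt+(Cx+D_1u_1+D_2u_2)\,dW,\qquad x(0)=x_0. \tag{2.1}
$$
The admissible sets of the follower and the leader are
$$
\mathcal U_1=\{u_1\in L^2_{\mathcal F^Y}:u_1\in U_1\},\qquad 
\mathcal U_2=\{u_2\in L^2_{\mathcal F}:u_2\in U_2\}.
$$
Let $\mathcal U_2^0$ consist of the $\mathcal F^W_t$-adapted elements of $\mathcal U_2$. For $i=1,2$, put
$$
\langle x,x'\rangle_i=\mathbb E\Big[\int_0^T\langle Q_ix,x'\rangle dt+\langle G_ix(T),x'(T)\rangle\Big],\qquad \|x\|_i^2=\langle x,x\rangle_i,
$$
and put $\|v\|_R^2=\mathbb E\int_0^T\langle R_2v,v\rangle dt$. The costs are
$$
J_1(u_1,u_2)=\tfrac12\|x\|_1^2+\mathbb E\int_0^T r(t,u_1(t))\,dt,\qquad 
J_2(u_1,u_2)=\tfrac12\|x\|_2^2+\tfrac12\|u_2\|_R^2. \tag{2.2}
$$

The following assumptions are in force throughout.

**(A1)** The coefficients and weights are bounded and deterministic. The weights are symmetric, $Q_i,G_i\ge0$, and $R_2$ is uniformly positive definite. The sets $U_i\subseteq\mathbb R^{m_i}$ are nonempty, closed and convex.

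**(A2)** The function $r$ is measurable in $t$. It is continuously differentiable in $u$, and strongly convex in $u$ uniformly in $t$. The quantities $r(t,0)$ and $|r_u(t,u)|/(1+|u|)$ are bounded.

The LQ game of [17] is the scalar case with $r=\frac12R_1(t)u^2$ and $U_1=U_2=\mathbb R$.

**Problem of the follower.** Given $u_2\in\mathcal U_2$, minimize $J_1(\cdot,u_2)$ over $\mathcal U_1$.

By strong convexity there is a unique minimizer $\bar u_1[u_2]$, which we call the *response*. It depends continuously on $u_2$ in $L^2$.

**Problem of the leader.** Minimize $J_2(\bar u_1[u_2],u_2)$ over $\mathcal U_2$.

A minimizer and its response form an *open-loop Stackelberg equilibrium*. We compare
$$
V=\inf_{u_2\in\mathcal U_2}J_2(\bar u_1[u_2],u_2)\qquad\text{and}\qquad 
V^0=\inf_{u_2\in\mathcal U_2^0}J_2(\bar u_1[u_2],u_2).
$$
Clearly $V\le V^0$. By density, neither infimum changes if the leader is restricted to bounded controls.

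Let $L_jv$ be the solution of (2.1) with $x_0=0$, $u_j=v$ and the other control zero. Subsection 3.2 uses one more assumption.

**(A3)** For constants $\beta,\gamma>0$ and $0\le\alpha\le\beta$,
$$
\alpha Q_1\le Q_2\le\beta Q_1,\qquad \alpha G_1\le G_2\le\beta G_1,\qquad 
\|L_2v\|_1\le\gamma\|v\|_R\quad\text{for all }v\in L^2_{\mathcal F}.
$$

Only the existence of $\beta$ is a restriction, since $\alpha=0$ and some finite $\gamma$ always work. We write
$$
\nu=\sqrt{1+\alpha\gamma^2},\qquad \Lambda=\frac{\beta\gamma^2}{2(1+\nu)}. \tag{2.3}
$$

## 3 Lower bound and its sharpness for the leader's value

Let $\Pi=\mathbb E[\,\cdot\,|\mathcal F_T^W]$ be the operator that integrates out the observation. It is idempotent, and self-adjoint for each of the quadratic forms above. On $\mathcal F^Y_t$-adapted processes it is the expectation. It preserves $\mathcal U_1$ and maps $\mathcal U_2$ onto $\mathcal U_2^0$.

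Applying $\Pi$ to (2.1) shows that $(\Pi u_1,\Pi u_2)$ has state $\Pi x$. In the same way, $\Pi L_j=L_j\Pi$.

### 3.1 The problem of the follower

For a strongly convex $C^1$ function $r$ on $\mathbb R^{m_1}$ and a nonempty closed convex set $U$, define
$$
\mathcal G(r,U)=\{(v,g): v\text{ minimizes } r-\langle g,\cdot\rangle\text{ over }U\}.
$$
This set is monotone: $\langle v-v',g-g'\rangle\ge0$ for any two of its points.

**Lemma 3.1.** *Let $(u_1,u_2)$ be admissible, with state $x$. Define $g\in L^2_{\mathcal F^Y}$ by*
$$
\mathbb E\int_0^T\langle g,v\rangle dt=-\langle x,L_1v\rangle_1\qquad\text{for all }v\in L^2_{\mathcal F^Y}. \tag{3.1}
$$
*Then $u_1=\bar u_1[u_2]$ if and only if $(u_1(t),g(t))\in\mathcal G(r(t,\cdot),U_1)$ holds $dt\otimes d\mathbb P$-a.e. If $u_2\in\mathcal U_2^0$, then the response and its process $g$ are deterministic.*

*Proof.* The process $g$ exists by the Riesz theorem. By convexity, $u_1$ is optimal exactly when
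$$
\mathbb E\int_0^T\langle r_u(t,u_1)-g,\,v-u_1\rangle dt\ge0\qquad\text{for all }v\in\mathcal U_1.
$$
Take $v$ equal to a constant on an arbitrary progressive set and to $u_1$ elsewhere, and let the constant run through a countable dense subset of $U_1$. This gives the pointwise condition. The converse follows by integration.

If $u_2\in\mathcal U_2^0$, Jensen's inequality gives $J_1(\Pi u_1,u_2)\le J_1(u_1,u_2)$. By uniqueness the response is deterministic, so $x=\Pi x$. The right side of (3.1) is then unchanged when $v$ is replaced by $\mathbb Ev$. Hence $g=\mathbb Eg$. ∎

**Remark 3.1.** The number $V^0$ is also the leader's value when she may use all of $\mathcal U_2$ but the follower sees nothing. Indeed, for deterministic $u_1$, replacing $u_2$ by $\Pi u_2$ changes $J_1$ by an amount independent of $u_1$, and it does not increase $J_2$. So any gap between $V^0$ and $V$ requires the randomness to be public.

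We now define the index. A *sample* is a finite list $(v_0,g_0),\dots,(v_N,g_N)$ of points of $\mathcal G(r,U)$, with $N\ge1$ and repetitions allowed. Let $\bar v,\bar g$ be the averages over $i=1,\dots,N$, and set
$$
\Delta=-\langle\bar v-v_0,\bar g-g_0\rangle,\qquad 
S=\frac1N\sum_{i=1}^N\langle v_i-\bar v,g_i-\bar g\rangle. \tag{3.2}
$$
Monotonicity gives
$$
S=\frac1{2N^2}\sum_{i,j=1}^N\langle v_i-v_j,g_i-g_j\rangle\ge0,\qquad 
S-\Delta=\frac1N\sum_{i=1}^N\langle v_i-v_0,g_i-g_0\rangle\ge0.
$$
The **index** $\theta(r,U)$ is the least $\theta\ge0$ such that $\Delta\le\theta S$ for every sample. By the last display it lies in $[0,1]$. It does not change when a linear function is added to $r$, or when $r$ is multiplied by a positive constant.

Let $(v,g)$ be a square-integrable random point of $\mathcal G(r,U)$, and let $(v_0,g_0)$ be a fixed point of that set. The strong law of large numbers, applied to independent copies of $(v,g)$, gives
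$$
-\langle\mathbb Ev-v_0,\mathbb Eg-g_0\rangle\le\theta(r,U)\,\mathbb E\langle v-\mathbb Ev,g\rangle. \tag{3.3}
$$

**Theorem 3.1.** *Let $r$ be strongly convex and $C^1$, and let $U$ be nonempty, closed and convex.*

*(i) $\theta(r,U)=0$ if and only if $U$ is an affine subspace and $r|_U$ is a quadratic polynomial.*

*(ii) If $U$ is not an affine subspace, then $\theta(r,U)=1$.*

*(iii) If $r$ is $\mu$-strongly convex and $\nabla r$ is $\kappa\mu$-Lipschitz, then*
$$
\theta(r,\mathbb R^{m_1})\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.
$$
*Equality holds for $r(u)=\frac12(u^+)^2+\frac\kappa2(u^-)^2$ on $\mathbb R$.*

*Proof.* (i) If $U$ is affine and $r|_U$ is quadratic, then $\mathcal G=\mathcal G(r,U)$ is affine. Thus $(\bar v,\bar g)\in\mathcal G$, and $\Delta\le0$ by monotonicity.

Conversely, suppose that $\theta=0$. By strong convexity, $\mathcal G$ is the graph of a continuous map $g\mapsto v(g)$ on $\mathbb R^{m_1}$. Take $N=2$ and arbitrary $g_1,g_2$. Put $d=\bar v-v(\bar g)$ and $g_0=\bar g+sd$, with $s>0$. Then
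$$
0\ge\Delta/s=\langle\bar v-v(g_0),d\rangle\longrightarrow|d|^2\qquad\text{as }s\downarrow0.
$$
So $v(\cdot)$ preserves midpoints, and $\mathcal G$ is affine. Its projection $U$ is therefore affine. Projecting $g$ onto the direction space of $U$ maps $\mathcal G$ onto the graph of the gradient of $r|_U$. That gradient is affine, so $r|_U$ is quadratic.

(ii) The set $U$ has a relative boundary point $v$ and a proper supporting hyperplane there. Hence there are an outer normal $\mathbf n$ at $v$ and a point $v'\in U$ with $\delta=\langle\mathbf n,v-v'\rangle>0$. Use the sample
$$
(v_0,g_0)=(v,\nabla r(v)),\quad (v_1,g_1)=(v,\nabla r(v)+s\mathbf n),\quad (v_2,g_2)=(v',\nabla r(v')).
$$
As $s\to\infty$, both $\Delta$ and $S$ equal $s\delta/4+O(1)$.

(iii) We may assume $\mu=1$. By [9, Theorem 2.1.12],
$$
(1+\kappa)\langle v_i-v_0,g_i-g_0\rangle\ge\kappa|v_i-v_0|^2+|g_i-g_0|^2.
$$
Average over $i$, and split the right side into its mean and variance parts. Apply $\kappa|v|^2+|g|^2\ge2\sqrt\kappa|\langle v,g\rangle|$ to each part. This gives
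$$
(1+\kappa)(S-\Delta)\ge2\sqrt\kappa\,(S+\Delta),
$$
which is the bound. For the stated function, the sample $(0,0),(\sqrt\kappa,\sqrt\kappa),(-1,-\kappa)$ has $4\Delta=\sqrt\kappa(\sqrt\kappa-1)^2$ and $4S=\sqrt\kappa(\sqrt\kappa+1)^2$. ∎

### 3.2 The problem of the leader

Assume (A3), and let $\theta$ be a constant with $\theta(r(t,\cdot),U_1)\le\theta$ for a.e. $t$. The choice $\theta=1$ is always allowed.

Fix $u_2\in\mathcal U_2$, with response $u_1$, state $x$, and process $g$ from (3.1). Let $u_1^0,x^0,g^0$ be the corresponding objects for the control $\Pi u_2$. By Lemma 3.1, $u_1^0$ and $g^0$ are deterministic. In general $u_1^0\ne\mathbb Eu_1$, and we must estimate the effect of this difference. Set
$$
\tilde x=x-\Pi x,\qquad \tilde u_j=u_j-\Pi u_j,\qquad e=\Pi x-x^0.
$$
Linearity gives
$$
e=L_1(\mathbb Eu_1-u_1^0),\qquad \tilde x=L_1\tilde u_1+L_2\tilde u_2.
$$
We have $\Pi(x-x^0)=e=\Pi e$ and $\Pi L_1\tilde u_1=0$. Using (3.1) and (3.3), we obtain
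$$
\begin{aligned}
\|e\|_1^2&=\langle x-x^0,L_1(\mathbb Eu_1-u_1^0)\rangle_1
=-\int_0^T\langle\mathbb Eg-g^0,\mathbb Eu_1-u_1^0\rangle dt\\
&\le\theta\,\mathbb E\int_0^T\langle g,\tilde u_1\rangle dt
=-\theta\langle\tilde x,L_1\tilde u_1\rangle_1\\
&=\theta\big(\langle\tilde x,L_2\tilde u_2\rangle_1-\|\tilde x\|_1^2\big)
\le\theta\big(\gamma\|\tilde x\|_1\|\tilde u_2\|_R-\|\tilde x\|_1^2\big).
\end{aligned} \tag{3.4}
$$
By (2.3), all real $p,q$ satisfy
$$
\frac\Lambda\beta(\alpha p^2+q^2)-(\gamma pq-p^2)=\frac{\big((1+\nu)p-\gamma q\big)^2}{2(1+\nu)}\ge0.
$$
Combining this with (3.4) and $\alpha\|\cdot\|_1^2\le\|\cdot\|_2^2\le\beta\|\cdot\|_1^2$ yields
$$
\|e\|_2^2\le\theta\Lambda\big(\|\tilde x\|_2^2+\|\tilde u_2\|_R^2\big).
$$
The triangle and Cauchy–Schwarz inequalities now give
$$
\|x^0\|_2^2\le\big(\|\Pi x\|_2+\|e\|_2\big)^2
\le(1+\theta\Lambda)\big(\|\Pi x\|_2^2+\|\tilde x\|_2^2+\|\tilde u_2\|_R^2\big).
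$$
Finally, add $\|\Pi u_2\|_R^2$ to both sides and use
$$
2J_2(u_1,u_2)=\|\Pi x\|_2^2+\|\tilde x\|_2^2+\|\Pi u_2\|_R^2+\|\tilde u_2\|_R^2.
$$
We have proved the following lower bound.

**Theorem 3.2.** *Let (A1)–(A3) hold, and let $\theta(r(t,\cdot),U_1)\le\theta$ for a.e. $t$. Then every $u_2\in\mathcal U_2$ satisfies*
$$
J_2(\bar u_1[\Pi u_2],\Pi u_2)\le(1+\theta\Lambda)\,J_2(\bar u_1[u_2],u_2).
$$
*In particular, $V\ge V^0/(1+\theta\Lambda)$.*

Next we show that the factor cannot be lowered for any effort cost. The example has to defeat every control in $\mathcal U_2^0$, and not only the averaged one.

**Theorem 3.3.** *Fix $\beta,\gamma>0$ and $0\le\alpha\le\beta$. Let $r$ be time-independent and satisfy (A2), and let $U_1$ be closed and convex with $\theta=\theta(r,U_1)>0$. For every $\rho<1+\theta\Lambda$ there are a vector $c$ and a game satisfying (A1)–(A3), with domain $U_1$ and effort cost $r_c=r-\langle c,\cdot\rangle$, in which $V>0$ and $V^0/V>\rho$.*

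*Proof.* Choose a sample with $\Delta>0$ and $1+\Lambda\Delta/S>\rho$. Then $S\ge\Delta>0$, so $N\ge2$ and $U_1$ has more than one point.

*Step 1: the game.* Put $\tilde g_i=g_i-\bar g$ and
$$
b=\frac{\bar g-g_0}{\sqrt\Delta},\qquad \bar y=\frac{S}{\Lambda\sqrt\Delta},\qquad y^*=\bar y+\sqrt\Delta,\qquad \sigma=\sqrt{\frac{\nu(N-1)}{NS}}.
$$
By the definitions of $b$ and $\Delta$, we may set
$$
c=\bar g+\bar y\,b=g_0+y^*b,\qquad y_0=\bar y-\langle b,\bar v\rangle=y^*-\langle b,v_0\rangle. \tag{3.5}
$$
Let $v_*$ minimize $r_c$ over $U_1$, and choose $d\ne0$ with $v_*+d\in U_1$.

Take $T=3$ and $x=(y,z)\in\mathbb R\times\mathbb R^N$, with $x(0)=(y_0,0)$. Let $A,C,D_i,Q_i$ vanish, and let
$$
G_1=I,\qquad G_2=\operatorname{diag}(\beta,\alpha I_N),\qquad R_2=I,\qquad U_2=\mathbb R^N.
$$
The dynamics depend on a large parameter $K$ and have three phases.

* Divide $[0,1)$ into $2N$ equal intervals $I_k^\pm$, $1\le k\le N$. On $I_k^\pm$, set $\dot z_k=\pm2NK\langle d,u_1\rangle/|d|^2$, and keep the other coordinates fixed.
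* On $[1,2)$, set $\dot x=0$.
* Divide $[2,3]$ into $N!$ equal intervals, on which $\pi_t$ runs through the permutations of $\{1,\dots,N\}$. Set
$$
\dot y=\langle b,u_1\rangle,\qquad \dot z_k=-\sigma\langle\tilde g_{\pi_t(k)},u_1\rangle+\gamma u_{2,k}.
$$

Since $\|L_2v\|_1^2=\gamma^2\,\mathbb E|\int_2^3v\,dt|^2$, assumption (A3) holds for every $K$. By Lemma 3.1, a control $u_1$ is the response exactly when
$$
\big(u_1(t),\ c-B_1(t)^\top\mathbb E[x(3)|\mathcal F_t^Y]\big)\in\mathcal G(r,U_1)\quad\text{a.e.} \tag{3.6}
$$

*Step 2: a control that uses the observation.* Let $\iota$ be a function of $\bar W(2)-\bar W(1)$ that is uniform on $\{1,\dots,N\}$. Define $\xi\in\mathbb R^N$ by
$$
\xi_k=\sigma^{-1}\big(\mathbf 1_{\{k=\iota\}}-1/N\big).
$$
Then $\mathbb E\xi=0$ and $|\xi|^2=S/\nu$. Consider the pair
$$
(u_1,u_2)=(v_*,0)\ \text{ on }[0,2),\qquad 
(u_1,u_2)=\Big(v_{\pi_t(\iota)},\frac{1+\nu}\gamma\,\xi\Big)\ \text{ on }[2,3].
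$$
The contributions of $I_k^+$ and $I_k^-$ cancel, so $z(2)=0$. Averaging over permutations gives
$$
\int_2^3\langle\tilde g_{\pi_t(k)},v_{\pi_t(i)}\rangle dt=
\begin{cases}S,&k=i,\\-S/(N-1),&k\ne i.\end{cases}
$$
The follower therefore moves $z$ by $-\nu\xi$, while the leader moves it by $(1+\nu)\xi$. With (3.5), this gives $x(3)=(\bar y,\xi)$.

We check (3.6). For $t<1$ its second entry is $c$, because $\mathbb E[\xi|\mathcal F^Y_t]=0$. For $1\le t<2$ it is again $c$, because $B_1=0$. In both cases $(v_*,c)\in\mathcal G(r,U_1)$. For $t\ge2$ the second entry is
$$
c-\bar y\,b+\sigma\sum_k\tilde g_{\pi_t(k)}\xi_k=\bar g+\tilde g_{\pi_t(\iota)}=g_{\pi_t(\iota)}.
$$
Thus $u_1$ is the response. Consequently, for every $K$,
$$
2V\le\beta\bar y^2+\Big(\alpha+\frac{(1+\nu)^2}{\gamma^2}\Big)\frac S\nu
=\beta\bar y^2+\frac{\beta S}\Lambda=\beta\bar y\,y^*. \tag{3.7}
$$

*Step 3: controls that ignore the observation.* We claim that
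$$
\liminf_{K\to\infty}2V^0\ge\beta(y^*)^2. \tag{3.8}
$$
It suffices to consider $u_2\in\mathcal U_2^0$ with $\|u_2\|_R^2\le\beta(y^*)^2$. The vector $w=\gamma\,\mathbb E\int_2^3u_2\,dt$ then satisfies $|w|\le\gamma\sqrt\beta\,y^*$. The response is deterministic, so among deterministic controls it minimizes
$$
\hat J(u_1)=\tfrac12y(3)^2+\tfrac12|\mathbb Ez(3)|^2+\int_0^3r_c(u_1)\,dt.
$$
By (3.5), $v_0$ minimizes $r_c+y^*\langle b,\cdot\rangle$ over $U_1$. Hence
$$
\int_2^3r_c(u_1)\,dt\ge r_c(v_0)-y^*\big(y(3)-y^*\big).
$$
With $J_*=\frac12(y^*)^2+2r_c(v_*)+r_c(v_0)$, it follows that
$$
\hat J(u_1)\ge J_*+\tfrac12\big(y(3)-y^*\big)^2. \tag{3.9}
$$

For $K\ge\gamma\sqrt\beta\,y^*$, the follower can cancel $w$ in advance. For each $k$, he plays $v_*+(|w_k|/K)d$ on whichever of $I_k^\pm$ has sign opposite to $w_k$. He plays $v_*$ elsewhere on $[0,2)$, and $v_0$ on $[2,3]$. Since $\int_2^3\tilde g_{\pi_t(k)}dt=0$, this gives $\mathbb Ez(3)=0$ and $y(3)=y^*$.

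By convexity of $r_c$, this control has $\hat J\le J_*+c_0/K$, with $c_0$ independent of $K$ and $u_2$. By (3.9), the response therefore satisfies $|y(3)-y^*|\le\sqrt{2c_0/K}$. Since $2J_2\ge\beta y(3)^2$, claim (3.8) follows.

For large $K$, Theorem 3.2 and (3.8) give $V>0$. By (3.7) and (3.8),
$$
\liminf_{K\to\infty}\frac{V^0}{V}\ge\frac{y^*}{\bar y}=1+\frac{\Lambda\Delta}{S}>\rho.\qquad∎
$$

**Remark 3.2.** Suppose that both players have the same state cost, so $\alpha=\beta=1$, and that $U_1$ is not affine. The sharp factor is then
$$
\frac{1+\sqrt{1+\gamma^2}}2.
$$
The samples in the proof of Theorem 3.1(ii) have $N=2$. So one fair coin and a three-dimensional state suffice to approach this factor.

**Remark 3.3.** If the index vanishes for a.e. $t$, then $V=V^0$ even without (A3). In that case $\mathcal G(r(t,\cdot),U_1)$ is affine, so Lemma 3.1 gives $\bar u_1[\Pi u_2]=\Pi\bar u_1[u_2]$. Averaging then strictly lowers $J_2$ unless $u_2=\Pi u_2$. This explains why the LQ equilibrium of [17] does not depend on $Y$. By Theorems 3.1 and 3.3, quadratic costs on affine domains are the only time-independent effort costs for which $V=V^0$ holds for all dynamics and all added linear terms.

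## 4 An LQ Stackelberg game with a control constraint

Take $T=2$, $U_1=[-1,1]$, $U_2=\mathbb R$, $\varepsilon>0$, and
$$
\begin{gathered}
dx=(u_1+u_2)\,dt,\qquad x(0)=a,\\
J_1=\tfrac12\mathbb E\Big[\varepsilon\int_0^Tu_1^2\,dt+x(T)^2\Big],\qquad 
J_2=\tfrac12\mathbb E\int_0^T(x^2+u_2^2)\,dt.
\end{gathered} \tag{4.1}
$$
Apart from the constraint on $u_1$, this is an instance of the LQ game of [17]. Assumption (A3) fails, because $Q_1=0$ and $Q_2=1$.

### 4.1 The problem of the follower

Let $M(t)=\mathbb E[x(T)|\mathcal F^Y_t]$, which is a continuous martingale. In Lemma 3.1 we have $g=-M$. Hence $u_1$ is the response if and only if
$$
u_1=f(M),\qquad f(p)=-\max\{-1,\min\{1,p/\varepsilon\}\}. \tag{4.2}
$$

**Lemma 4.1.** *If $u_1$ is constant in time, then $J_2(u_1,u_2)\ge a^2/5$. In particular, $V^0\ge a^2/5$.*

*Proof.* The function $\psi(t)=(1-t/2)(1-3t/2)$ satisfies
$$
\psi(0)=1,\qquad \psi(2)=0,\qquad \int_0^2\psi\,dt=0,\qquad \int_0^2(\psi^2+\dot\psi^2)\,dt=\frac{34}{15}.
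$$
Integration by parts gives $\int_0^2(\psi u_2+\dot\psi x)\,dt=-a$. By the Cauchy–Schwarz inequality, $J_2\ge15a^2/68\ge a^2/5$.

If $u_2\in\mathcal U_2^0$, then $M$ is a deterministic martingale by Lemma 3.1. So the response is constant. ∎

### 4.2 The problem of the leader

Let $V^*$ be the infimum of $J_2$ over $\mathcal U_1\times\mathcal U_2$. This is the leader's value when she can dictate both controls.

Suppose for now that $0<a\le\frac12$ and $0<\varepsilon\le\frac12$. For a deterministic $w\ge0$ in $L^2(0,2)$, put
$$
x_w(t)=\Big(a-\int_0^t(1+w)\,ds\Big)^+,
$$
and let $\tau\le a$ be its first zero. The controls $u_1=-\mathbf 1_{[0,\tau]}$ and $u_2=-w\mathbf 1_{[0,\tau]}$ produce this path. Every admissible pair satisfies $|x|\ge x_{|u_2|}$ pathwise. Therefore
$$
V^*=\inf_w\frac12\int_0^\tau(x_w^2+w^2)\,dt\le\frac{a^3}6, \tag{4.3}
$$
where the inequality comes from $w=0$.

The leader can nearly implement each of these paths. Choose an event $E$ of probability $\varepsilon$ that is determined by $\bar W(\tau+\varepsilon)-\bar W(\tau)$. Set
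$$
u_1(t)=f\big(\mathbb P(E|\mathcal F^Y_t)\big),\qquad 
u_2(t)=\begin{cases}-w(t),&t\le\tau,\\-u_1(t)+\mathbf 1_E\mathbf 1_{\{t>1\}},&t>\tau.\end{cases}
$$
These processes are adapted, because $\tau+\varepsilon\le1$. We have $u_1=-1$ on $[0,\tau]$ and $u_1=-\mathbf 1_E$ on $[\tau+\varepsilon,2]$. The state is $x(t)=x_w(t)+(t-1)^+\mathbf 1_E$.

Thus $x(2)=\mathbf 1_E$, and (4.2) shows that $u_1$ is the response. The leader's cost after time $\tau$ is at most $\frac12(\varepsilon/3+\varepsilon+\varepsilon+4\varepsilon)\le4\varepsilon$. Together with (4.3) and Lemma 4.1, this proves the following theorem.

**Theorem 4.1.** *In the game (4.1), let $0<a\le\frac12$ and $0<\varepsilon\le\frac12$. Then*
$$
V^*\le V\le V^*+4\varepsilon\le\frac{a^3}6+4\varepsilon,\qquad V^0\ge\frac{a^2}5.
$$
*In particular, $V^0/V\ge1/(21a)$ when $\varepsilon\le a^3$.*

**Remark 4.1.** In this game the adjoint equation [17, (3.6)] reads $dp=k\,dW$, $p(T)=x(T)$. If it has a square-integrable solution, then $M$ is constant. By Lemma 4.1, it has no such solution for any control that costs the leader less than $a^2/5$. A martingale term in the observation is therefore needed to describe these controls.

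We turn to the existence of an equilibrium.

**Theorem 4.2.** *For every $a\in\mathbb R$ and $\varepsilon>0$, the game (4.1) has an open-loop Stackelberg equilibrium if and only if $V=V^0$. In particular, it has none when $a=\frac12$ and $\varepsilon\le\frac1{150}$.*

The proof uses Tanaka's formula and the following standard facts [10, Chapters IV–VI and XII].

**(F1)** A continuous local martingale is constant on every interval on which its quadratic variation is constant.

**(F2)** For a continuous semimartingale $X$ and a fixed level $c$, the measure $d\langle X\rangle$ does not charge $\{t:X(t)=c\}$.

**(F3)** A continuous martingale $M$ is a Brownian motion run with the clock $\langle M\rangle$, possibly on an enlarged space. Its local times are those of the Brownian motion, run with the same clock.

**(F4)** Let $\ell$ be the local time of a Brownian motion at a level $c$. Almost surely, for a dense set of $l>0$, the set $\{t:\ell(t)=l\}$ is the closure of an excursion interval above $c$.

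*Proof.* Let $\mathcal X$ be the set of processes $x=a+\int_0^\cdot\dot x\,ds$ with $\dot x\in L^2_{\mathcal F^Y}$. For $x\in\mathcal X$, condition (4.2) shows that $u_1=f(M)$ is the response to $u_2=\dot x-f(M)$. The leader's cost is
$$
\Phi(x)=\frac12\mathbb E\int_0^T\big[x^2+(\dot x-f(M))^2\big]dt.
$$
Conversely, take any leader's control and its response. Integrating out $W$ preserves $M$ and (4.2), and does not increase $J_2$. So $V=\inf_{\mathcal X}\Phi$, and an equilibrium exists exactly when this infimum is attained.

In the same way, $V^0$ is the infimum of $\Phi$ over the deterministic elements of $\mathcal X$. That infimum is attained, because $\Phi$ is coercive and weakly lower semicontinuous on $H^1(0,T)$. Hence $V=V^0$ implies existence.

Now suppose that $x$ minimizes $\Phi$ over $\mathcal X$, and let $M,u_1,u_2$ be as above. Put $\chi=\mathbf 1_{\{|M|\le\varepsilon\}}$. We shall show that $u_1$ is a martingale.

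*Step 1: variation of the path.* Let $\zeta=\int_0^\cdot\dot\zeta\,ds$ with $\dot\zeta\in L^2_{\mathcal F^Y}$, and let $\mu(t)=\mathbb E[\zeta(T)|\mathcal F_t^Y]$. The quotient $|f(M+s\mu)-f(M)|/|s|$ is at most $|\mu|/\varepsilon$, and it tends to zero on $\{\chi=0\}$ as $s\to0$. Comparing $\Phi(x\pm s\zeta)$ with $\Phi(x)$ gives
$$
\Big|\mathbb E\int_0^T(x\zeta+u_2\dot\zeta)\,dt\Big|\le\varepsilon^{-1}\|u_2\|_{L^2}\|\chi\mu\|_{L^2}.
$$
The integral on the left is thus a bounded linear functional of $\chi\mu$. By the Hahn–Banach and Riesz theorems, there is $\eta\in L^2_{\mathcal F^Y}$ such that, for all $\zeta$,
$$
\mathbb E\int_0^T(x\zeta+u_2\dot\zeta)\,dt=\mathbb E\int_0^T\eta\chi\mu\,dt=\mathbb E[q(T)\zeta(T)],\qquad q(t)=\int_0^t\eta\chi\,ds.
$$
Since $\dot\zeta$ is arbitrary, $u_2(t)=\mathbb E[q(T)-\int_t^Tx\,ds\,|\,\mathcal F_t^Y]$. So $u_2$ has a continuous version with
$$
du_2=x\,dt+dZ,\qquad u_2(T)=q(T), \tag{4.4}
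$$
where $Z$ is a continuous square-integrable martingale.

*Step 2: variation of the clock.* We claim that
$$
H=\dot x^2-u_1^2-x^2=u_2^2+2u_1u_2-x^2
$$
is a martingale. This is a stochastic form of the classical du Bois-Reymond condition.

Fix $t_0<T$, $F\in\mathcal F^Y_{t_0}$ and $\psi\in C_c^\infty(t_0,T)$. Put $\phi(t)=t+s\mathbf 1_F\psi(t)$, with $|s|$ so small that $\frac12\le\dot\phi\le2$. Let $\varrho=\phi^{-1}$. Each $\varrho(t)$ is a stopping time, and by Lévy's theorem
$$
B(t)=\int_0^{\varrho(t)}\sqrt{\dot\phi}\;d\bar W
$$
is a Brownian motion. It agrees with $\bar W$ up to $t_0$, so it determines $F$ by that time. Also $\bar W(\varrho(t))=\int_0^t\sqrt{\dot\varrho}\,dB$. Hence $B$ generates the filtration $\mathcal F^Y_{\varrho(t)}$.

It follows that $x\circ\varrho$ is a nonanticipative functional of $B$, and that $\mathbb E[x(T)|\mathcal F_t^B]=M(\varrho(t))$. Applying the same functional to $\bar W$ gives an element of $\mathcal X$. After a change of variables, its cost is
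$$
\frac12\mathbb E\int_0^T\Big[x^2+\big(\dot x/\dot\phi-u_1\big)^2\Big]\dot\phi\,dt.
$$
The derivative in $s$ vanishes at $s=0$, which gives $\int_0^T\mathbb E[\mathbf 1_FH(t)]\dot\psi(t)\,dt=0$. The process $H$ is continuous and $\sup_t|H(t)|$ is integrable. Therefore $\mathbb E[\mathbf 1_FH(t)]$ is constant on $[t_0,T]$, which proves the claim.

*Step 3: an identity for the local time.* Let $\ell^\pm$ be the local time of $\pm M$ at $\varepsilon$. Since $\varepsilon f(p)=-p+(p-\varepsilon)^+-(-p-\varepsilon)^+$, Tanaka's formula gives
$$
du_1=-\frac\chi\varepsilon\,dM+\frac1{2\varepsilon}(d\ell^+-d\ell^-). \tag{4.5}
$$
By Step 2, the finite-variation part of $H$ vanishes. By (4.4), (4.5) and Itô's formula, this means
$$
d\langle Z\rangle-\frac{2\chi}\varepsilon\,d\langle M,Z\rangle+\frac{u_2}\varepsilon(d\ell^+-d\ell^-)=0.
$$
By (F2) and the Kunita–Watanabe inequality, $d\langle M,Z\rangle$ does not charge $\{M=\varepsilon\}$. Restricting the identity to $\{M\ge\varepsilon\}$ gives
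$$
\mathbf 1_{\{M\ge\varepsilon\}}\,d\langle Z\rangle=-\varepsilon^{-1}u_2\,d\ell^+. \tag{4.6}
$$

*Step 4: both sides of (4.6) vanish.* Define
$$
P(t)=(u_2(t)-1)\cosh(T-t)+x(t)\sinh(T-t)+1-q(t).
$$
By (4.4), $P(T)=0$ and
$$
dP=\cosh(T-t)\,dZ+\big[(1+u_1)\sinh(T-t)-\eta\chi\big]dt.
$$
On any interval where $M>\varepsilon$, we have $u_1=-1$ and $\chi=0$, and $Z$ is constant by (4.6) and (F1). So $P$ is constant there.

Fix $t$, and let $F=\{M(t)>\varepsilon,\ P(t)\ne0\}$. Since $P(T)=0$, on $F$ the martingale $M$ must hit $\varepsilon$ during $[t,T]$. Optional stopping gives $\mathbb E[\mathbf 1_F(M(t)-\varepsilon)]=0$, so $\mathbb P(F)=0$. By continuity, almost surely $P$ vanishes on the closure $\mathcal C$ of $\{t:M(t)>\varepsilon\}$.

We have $d\langle P\rangle=\cosh^2(T-t)\,d\langle Z\rangle$. By (F2), $d\langle Z\rangle$ therefore does not charge $\mathcal C$. On the other hand, Tanaka's formula and (F1) show that $\ell^+$ is constant on every interval where $M\le\varepsilon$. So $d\ell^+$ is carried by $\mathcal C$. The two sides of (4.6) are thus mutually singular, and both are zero:
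$$
\mathbf 1_{\{M\ge\varepsilon\}}\,d\langle Z\rangle=0,\qquad u_2=0\ \text{ on }\operatorname{supp}d\ell^+. \tag{4.7}
$$

*Step 5: the local times vanish.* Work on the event $\{\ell^+(T)>0\}$. By (F3) and (F4), there is a dense set of $l\in(0,\ell^+(T))$ for which $\{t:\ell^+(t)=l\}$ is a nondegenerate interval $[t_l,t_l']$ on which $M\ge\varepsilon$. Both endpoints belong to $\operatorname{supp}d\ell^+$. By (4.4), (4.7) and (F1), on this interval
$$
\dot u_2=x,\qquad \dot x=u_2-1,\qquad u_2(t_l)=u_2(t_l')=0.
$$
Solving this boundary value problem gives
$$
x(t_l)=\tanh\frac{t_l'-t_l}2>0. \tag{4.8}
$$
Fix one such $l$, and choose such levels $l_n$ increasing strictly to $l$. Then $t_{l_n}$ and $t'_{l_n}$ both tend to $t_l$. Applying (4.8) to $l_n$ gives $x(t_l)=\lim_n x(t_{l_n})=0$, which contradicts (4.8) for $l$.

Hence $\ell^+=0$ almost surely. The process $-x$ is a minimizer for the initial state $-a$, so the same argument gives $\ell^-=0$.

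By (4.5), $u_1$ is a martingale. Thus $\mathbb Eu_1(t)=f(M(0))=f(\mathbb Ex(T))$ for all $t$. Jensen's inequality now gives
$$
V^0\le\Phi(\mathbb Ex)=\frac12\int_0^T\big[(\mathbb Ex)^2+(\mathbb Eu_2)^2\big]dt\le\Phi(x)=V.
$$
This proves the equivalence.

Finally, if $a=\frac12$ and $\varepsilon\le\frac1{150}$, Theorem 4.1 gives $V\le\frac1{48}+\frac4{150}<\frac1{20}\le V^0$. ∎

**Remark 4.2.** Nonexistence persists under the moment conditions on controls in [17]. Indeed, all responses in (4.1) are bounded, and bounded controls of the leader already give the infimum $V$. It also persists when both players use the filtration of a single Brownian motion, since that game is the minimization of $\Phi$ over $\mathcal X$.

## 5 Concluding remarks

For the games of Section 2 that satisfy (A3), a pure-noise observation lowers the leader's cost by a factor of at most $1+\theta\Lambda$, and this factor is sharp in the sense of Theorem 3.3. It equals one only for quadratic effort costs on affine domains, which is the case solved in [17]. In the scalar game (4.1), an interval constraint makes the gain unbounded over the parameters, and no optimal commitment exists whenever there is a gain.

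Three questions remain open. Our sharp examples use at least three state variables, and we do not know the best factor for a scalar state under (A3). The lower bound uses quadratic state costs, and we have no corresponding index for general convex ones. Finally, Theorem 4.2 is proved only for the game (4.1), and we do not know whether the same criterion holds for all scalar LQ games with constant coefficients and interval constraints.
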